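# Sharp thresholds of the spectral clustering algorithm for the sub-gaussian allometric extension model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral clustering algorithm splits $m$ points in $\mathbb R^n$ by the signs of their first principal component scores. Kawamoto, Goto and Tsukuda proved its consistency for a balanced mixture of two normal distributions in the allometric extension relationship, and asked about sub-gaussian distributions. We determine how far their result extends. Let the means be $\pm\mu$, and measure $\|\mu\|_2^2$ against the sub-gaussian variance proxy. As $m\to\infty$, with $n\ge2$ arbitrary, the sharp worst-case threshold for this algorithm to cluster every point correctly is
$$\max\left\{\log m+\sqrt{\log^2m+\frac{2n\log m}{m}},\ \left(\frac mn+\frac1{\sqrt{2n\log m}}\right)^{-1}\right\}.$$
The first term is the known optimal threshold for spherical normal noise. The second takes over at $n\sim4m\log m$ and can be larger by a factor $\sqrt m$. It comes from an elliptical example in which one observation captures the first principal component. When $m\log m\ll n\ll m^2$ and the proxy is a fixed multiple $K^2>1$ of the covariance matrix, we also find the exact constant at which the worst-case misclustering rate drops from $1/2$ to $0$.

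## 1. Introduction

### 1.1. Spectral clustering algorithm

A simple way to divide unlabeled data into two groups is to cut them by the hyperplane orthogonal to their first principal axis. Let $\theta$ satisfy $P(\theta=1)=P(\theta=-1)=1/2$, and let $g^{(1)},g^{(-1)}$ be centered random vectors in $\mathbb R^n$, independent of $\theta$, with covariance matrices $\Sigma_1,\Sigma_2$. We observe iid copies $X_1,\dots,X_m$ of
$$X=\theta\mu+g^{(\theta)}, \tag{1.1}$$
but not the labels $\theta_1,\dots,\theta_m$. The spectral clustering algorithm (Vershynin, 2018, Section 4.7) computes the leading eigenvector $\gamma_1(S_m)$ of $S_m=m^{-1}\sum_iX_iX_i^\top$ and classifies $X_i$ by the sign of $\langle\gamma_1(S_m),X_i\rangle$.

Kawamoto et al. (2023) studied this algorithm for normal noise under the allometric extension model, in which $\mu$ is a leading eigenvector of both $\Sigma_1$ and $\Sigma_2$. Their signal-to-noise ratio is $\eta=\|\mu\|_2^2/\max_j\lambda_1(\Sigma_j)$. They proved that all individuals are clustered correctly with probability tending to one if $n/m\to0$, $(\log m)/n\to0$ and $n/\eta=O(1)$. They proposed the sub-gaussian case as a further problem.

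For spherical normal noise, Cai and Zhang (2018) showed that the misclustering rate of the algorithm vanishes when $\eta\gg1+\sqrt{n/m}$, and Löffler et al. (2021) obtained the optimal error exponent under a stronger separation condition. Ndaoud (2022) identified
$$\log m+\sqrt{\log^2m+2(n/m)\log m} \tag{1.2}$$
as the threshold for exact recovery among all procedures. He attained it by an iterative method that deletes the diagonal of the Gram matrix. Abbe et al. (2022) proved that the leading eigenvector of the diagonal-deleted matrix attains (1.2) for spherical normal noise, and attains it up to a constant for sub-gaussian noise. Huang and Gu (2025) developed diagonal deletion further for anisotropic mixtures.

Less is known for general sub-gaussian vectors when the diagonal is kept, as it is in the algorithm above. Zhang and Zhou (2024) obtained exponential error bounds when the signal singular value dominates the operator norm of the noise. Here this requires $\eta$ to be a large multiple of $1+n/m$. In the opposite direction, Abbe et al. (2022, Section 5) showed that unequal noise levels across individuals can destroy the leading eigenvector. Florescu and Perkins (2016) found a related localization in bipartite graphs. However, a poor eigenvector can have correct signs, so such results do not locate the threshold for clustering.

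In this paper, we find that threshold, with its constant, in every dimension. We construct sub-gaussian allometric models on which the algorithm fails far above (1.2), and we prove that these models are asymptotically the worst. Over the sub-gaussian class, the condition $\eta>n/m$ is the sharp one when $m\log m\ll n\ll m^2\log m$. For larger $n$ it can be relaxed to $\eta>\sqrt{2n\log m}$, although the score vector may then be asymptotically orthogonal to the label vector. Our lower bounds concern this algorithm, not all procedures.

### 1.2. Notation

For a symmetric matrix $A$, we write $\lambda_k(A)$ for its $k$-th largest eigenvalue and $\gamma_1(A)$ for a unit leading eigenvector, chosen as a measurable function of $A$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. Subvectors and principal submatrices are written $v_J$ and $A_J$. We put $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. The vector of ones is $\mathbf 1$, and $\Phi$ is the standard normal distribution function.

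A random vector $g$ has *proxy* $\Psi$ if $E\exp\langle x,g\rangle\le\exp(x^\top\Psi x/2)$ for all $x$. Its coordinates need not be independent.

Limits are taken as $m\to\infty$ with $n=n_m\ge2$, and "whp" means with probability tending to one. The letter $C$ denotes absolute constants that may change between occurrences.

### 1.3. Organization of the paper

Section 2 defines the model classes and the example. Section 3 states the thresholds, and Section 4 contains the proofs. Section 5 lists what remains open.

## 2. Sub-gaussian allometric extension model

Let $\mu\ne0$ and $u=\mu/\|\mu\|$. Following Flury (1997) and Bartoletti et al. (1999), we call (1.1) an *allometric extension model* if, for $j=1,2$, the matrix $\Sigma_j$ is positive definite, $\lambda_1(\Sigma_j)>\lambda_2(\Sigma_j)$, and $\gamma_1(\Sigma_j)=\pm u$.

To record how strongly the common axis dominates the noise, fix $\tau\in(0,1]$ and put
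$$\Gamma=uu^\top+\tau(I_n-uu^\top).$$
We consider two classes of allometric extension models.

* $\mathcal P_\tau(\eta)$ consists of the models for which, for some $\sigma>0$, both $g^{(1)}$ and $g^{(-1)}$ have proxy $\sigma^2\Gamma$ and $\|\mu\|^2\ge\eta\sigma^2$.
* For $K\ge1$, $\mathcal Q_{\tau,K}(\eta)$ consists of the models for which $g^{(1)}$ and $g^{(-1)}$ have proxies $K^2\Sigma_1$ and $K^2\Sigma_2$, and
$$\max_j\lambda_2(\Sigma_j)\le\tau\max_j\lambda_1(\Sigma_j),\qquad \|\mu\|^2\ge\eta\max_j\lambda_1(\Sigma_j).$$

The first class measures the signal against the variance proxy. The second uses exactly the signal-to-noise ratio of Kawamoto et al. (2023), whose normal models belong to $\mathcal Q_{1,1}(\eta)$. The choice $\tau=1$ imposes no additional restriction. Taking $\sigma^2=K^2\max_j\lambda_1(\Sigma_j)$ gives
$$\mathcal Q_{\tau,K}(\eta)\subset\mathcal P_\tau(\eta/K^2). \tag{2.1}$$

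We now construct the example. Suppose that $n/m\to\infty$ and put $k=\min\{m,n/m\}^{1/10}$. Fix $p\in(0,1)$ and $0<\rho_0\le\rho_1<1$. For large $m$, let $R>0$ have one of three types:
$$R^2=\begin{cases}\rho_0&\text{with probability }1-p\quad(\text{type }0),\\ \rho_1&\text{with probability }p-k/m\quad(\text{type }1),\\ \text{uniform on }(\rho_1,1)&\text{with probability }k/m\quad(\text{rare type}).\end{cases} \tag{2.2}$$
Let $Z\sim\mathcal N_n(0,I_n)$ be independent of $R$.

* In **Model I**, both $g^{(1)}$ and $g^{(-1)}$ have the law of $R\Gamma^{1/2}Z$.
* In **Model II**, we take $p=1/2$. The noise $g^{(-1)}$ is $\mathcal N_n(0,\rho_0\Gamma)$, and $g^{(1)}$ has the law of $R\Gamma^{1/2}Z$ given that $R$ is not of type 0.

**Proposition 1.** *Let $\tau<1$. In both models, $\theta g^{(\theta)}$ has the law of $R\Gamma^{1/2}Z$. Model I belongs to $\mathcal P_\tau(\|\mu\|^2)$. If $\rho_1=K^{-2}$, then Model II belongs to $\mathcal Q_{\tau,K}(\|\mu\|^2/\bar\rho)$, where $\bar\rho=\lambda_1(\Sigma_1)\in[\rho_1,\rho_1+2k/m]$.*

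**Remark 1.** Take $\rho_0=\rho_1=K^{-2}$ in Model I, with any $K>1$. The model is then homoscedastic, and its noise is within total variation distance $m^{-9/10}$ of a normal distribution. A rare individual has its noise enlarged by a factor of at most $K$.

## 3. Spectral clustering algorithm for the sub-gaussian allometric extension model

Put $v_i=\theta_i\langle\gamma_1(S_m),X_i\rangle$. The event of exact clustering and the misclustering rate are
$$\mathcal E=\{v_i>0\text{ for all }i\}\cup\{v_i<0\text{ for all }i\},\qquad L=\frac1m\min\Big\{\sum_i1\{v_i<0\},\ \sum_i1\{v_i>0\}\Big\}.$$

We first describe how the algorithm behaves on the example.

**Proposition 2.** *Consider Model I or II, with $n/m\to\infty$, and put*
$$\alpha=\frac{m\|\mu\|^2}{\tau n},\qquad\beta=\frac{1-p}{1-\rho_0}+\frac p{1-\rho_1},\qquad\phi=\frac{\|\mu\|^2}{\tau(1-\alpha\beta)\sqrt n}.$$
*Suppose that $\limsup\alpha\beta<1$ and $\|\mu\|^2=O(\sqrt{n\log m})$. Then:*

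(i) *$\max_iv_i^2/\sum_iv_i^2\to1$ in probability;*

(ii) *$L=(1-p)\Phi(-\phi/\sqrt{\rho_0})+p\,\Phi(-\phi/\sqrt{\rho_1})+o_P(1)$;*

(iii) *if $\limsup\phi^2/(2\rho_1\log m)<1$, then $P(\mathcal E)\to0$.*

Thus one individual captures the first principal component, and the others are classified almost as if the sample size were one. The main theorem shows that no sub-gaussian model is harder than both this example and the normal model. Define
$$\eta_1=\log m+\sqrt{\log^2m+\frac{2\tau^2n\log m}{m}},\qquad\eta_2=\tau\left(\frac mn+\frac1{\sqrt{2n\log m}}\right)^{-1},\qquad\eta^*=\max\{\eta_1,\eta_2\}.$$

**Theorem 3.** *Fix $\tau\in(0,1]$ and $\varepsilon\in(0,1)$. For every sequence $n=n_m\ge2$,*
$$\inf_{\mathcal P_\tau((1+\varepsilon)\eta^*)}P(\mathcal E)\to1\qquad\text{and}\qquad\inf_{\mathcal P_\tau((1-\varepsilon)\eta^*)}P(\mathcal E)\to0.$$
*The second limit holds already over the models whose two groups have the same elliptical noise distribution.*

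**Remark 2.** Put $b_\tau=2(1+1/\tau)$, so that $b_1=4$. Comparing $\eta_1$ and $\eta_2$ gives
$$\eta^*\sim\begin{cases}\eta_1&\text{if }\limsup n/(m\log m)\le b_\tau,\\ \tau n/m&\text{if }\liminf n/(m\log m)\ge b_\tau\text{ and }n=o(m^2\log m),\\ \tau\sqrt{2n\log m}\sim\sqrt m\,\eta_1&\text{if }n/(m^2\log m)\to\infty.\end{cases}$$
In the regime of Kawamoto et al. (2023), where $\log m\ll n\ll m$, their condition $n/\eta=O(1)$ can therefore be replaced by $\eta\ge(2+\varepsilon)\log m$. The constant 2 cannot be lowered.

**Remark 3.** Let $\tau<1$ and $n/(m^2\log m)\to\infty$, and take Model I with $\|\mu\|^2=2\sqrt{2n\log m}$. By Proposition 2(i), the normalized score vector is asymptotically orthogonal to the normalized label vector. By Theorem 3, all of its signs are nevertheless correct whp. The upper bound thus cannot be proved by showing that the sample eigenvector is close to its noiseless counterpart.

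In the example that attains $\eta_2$, the covariance matrix is a small multiple of the proxy. The next theorem fixes their ratio and measures the signal against the true variance.

**Theorem 4.** *Fix $\tau\in(0,1]$, $K>1$ and $\varepsilon\in(0,1)$. Suppose that $n/(m\log m)\to\infty$ and $n/m^2\to0$, and put*
$$\eta^*_K=\frac{2K^2(K^2-1)}{2K^2-1}\cdot\frac{\tau n}m.$$
*Then*
$$\inf_{\mathcal Q_{\tau,K}((1+\varepsilon)\eta_K^*)}P(\mathcal E)\to1.$$
*On the other hand, there is a sequence of models in $\mathcal Q_{\tau,K}((1-\varepsilon)\eta_K^*)$ for which $L\to1/2$ in probability.*

In this range, the worst-case performance passes directly from random guessing to exact clustering. Moreover, $\eta_K^*/\eta_1\to\infty$ however close the fixed constant $K>1$ is to its normal value 1.

Finally, the proof of Theorem 3 shows that the term $\eta_2$ is due entirely to the diagonal of the Gram matrix.

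**Proposition 5.** *Fix $\tau\in(0,1]$ and $\varepsilon\in(0,1)$, and let $n\ge2$ be arbitrary. Uniformly over $\mathcal P_\tau((1+\varepsilon)\eta_1)$, whp, the signs of the leading eigenvector of $(\langle X_i,X_j\rangle1\{i\ne j\})_{i,j}$ equal $\pm(\theta_1,\dots,\theta_m)$.*

**Remark 4.** Proposition 5 is included for comparison. It is known for spherical normal noise, and up to a constant for sub-gaussian noise (Abbe et al., 2022). Ndaoud (2022) also notes that the analysis of his iterative method extends to sub-gaussian noise. Together with Theorem 3, the proposition shows that keeping the diagonal leaves the worst-case threshold asymptotically unchanged if and only if $\limsup n/(m\log m)\le b_\tau$.

## 4. Proofs

### 4.1. Preliminaries

We prove uniform statements along an arbitrary sequence of models, passing to subsequences when cases are distinguished. Rescale the data so that $\sigma=1$. Write
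$$Y_i=\theta_iX_i=\mu+g_i,\qquad s=\|\mu\|^2,\qquad a_i=\langle g_i,\mu\rangle,\qquad d_i=\|g_i\|^2.$$
The $g_i$ are iid with proxy $\Gamma\preceq I_n$. Let $Y$ have rows $Y_i^\top$. Since $mS_m=Y^\top Y$, the vector $v=Y\gamma_1(S_m)$ is a leading eigenvector of
$$G=YY^\top=s\mathbf 1\mathbf 1^\top+\operatorname{diag}(d_i)+H,\qquad H=\mathbf 1a^\top+a\mathbf 1^\top+H^\circ, \tag{4.1}$$
where $H^\circ_{ij}=\langle g_i,g_j\rangle1\{i\ne j\}$.

Suppose that $g$ has proxy $\Psi\preceq I_n$ and that $0\preceq B\preceq I_n/2$. As in Hsu et al. (2012), write $\exp(g^\top Bg/2)=E_Z\exp\langle g,B^{1/2}Z\rangle$ and integrate over $g$ first. This gives
$$E\exp(g^\top Bg/2)\le\det(I_n-B^{1/2}\Psi B^{1/2})^{-1/2}\le\exp\{(\operatorname{tr}B\Psi+\operatorname{tr}B^2)/2\}. \tag{4.2}$$

**Lemma 6.** *Let the $g_i$ be independent with proxies $\Psi_i\preceq I_n$, and fix $\delta\in(0,1/2]$. Then whp, for all $i$,*
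$$d_i\le\operatorname{tr}\Psi_i+\delta n+4\delta^{-1}\log m,\qquad|a_i|\le2\sqrt{s\log m}.$$
*Moreover, $\|a\|=O_P(\sqrt{ms})$ and $\|H\|=O_P(m\sqrt s+\sqrt{mn}+m)$.*

*Proof.* By (4.2) with $B=\delta I_n$ and Markov's inequality, each bound on $d_i$ fails with probability at most $m^{-2}$. The statements about $a$ hold because $a_i$ has proxy $s$.

For a unit vector $x\in\mathbb R^m$, put $U_I=\sum_{i\in I}x_ig_i$. If $I$ is a uniformly random subset of $[m]$, then $x^\top H^\circ x=4E_I\langle U_I,U_{I^c}\rangle$. Given $I$, the two vectors are independent with proxy $I_n$. Jensen's inequality and (4.2) yield
$$E\exp(\lambda x^\top H^\circ x)\le E\exp(8\lambda^2\|U_I\|^2)\le\exp(16\lambda^2n)\qquad(|\lambda|\le1/6).$$
A union bound over a $1/4$-net of size at most $9^m$ gives $\|H^\circ\|=O_P(\sqrt{mn}+m)$. Finally, $\|H\|\le2\sqrt m\|a\|+\|H^\circ\|$. ∎

We record two consequences. Since $\eta_1\ge\max\{2\log m,\tau\sqrt{2n\log m/m}\}$,
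$$\|H\|=o_P(ms)\quad\text{if }\liminf s/\eta_1>0. \tag{4.3}$$
If $g_i=R_i\Gamma^{1/2}Z_i$ with nonrandom $R_i\in(0,1]$, then $E(d_i-\tau nR_i^2)^2\le2n+1$. Hence
$$G=s\mathbf 1\mathbf 1^\top+\tau n\operatorname{diag}(R_i^2)+\Delta,\qquad\|\Delta\|=O_P(m\sqrt s+\sqrt{mn}+m). \tag{4.4}$$

The lower bounds use rotational invariance, which Lebeau et al. (2024) also used to study eigenvector entries.

**Lemma 7.** *Let $M\subset[m]$ be nonrandom with $\liminf|M|/m>0$. Suppose that the $Y_j$, $j\in M$, are iid normal and independent of the other rows. Let $\bar v$ and $r$ be the empirical mean and standard deviation of $v_M$, and suppose that $r>0$ whp. Put $\zeta=(v_M-\bar v\mathbf 1)/r$. Then both $\max_j\zeta_j$ and $-\min_j\zeta_j$ are $(1+o_P(1))\sqrt{2\log m}$, and the empirical distribution function of $\zeta$ converges uniformly to $\Phi$ in probability.*

*Proof.* Multiply the block of rows indexed by $M$ on the left by an orthogonal matrix $O$ with $O\mathbf 1=\mathbf 1$. This preserves the law of $Y$ and the values of $S_m$, $\bar v$ and $r$, and it replaces $\zeta$ by $O\zeta$. Given $r>0$, the vector $\zeta$ is therefore uniform on the sphere of radius $\sqrt{|M|}$ in $\mathbf 1^\perp$. This is the law of an iid normal sample after empirical standardization, for which the assertions are standard. ∎

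In particular, $P(\mathcal E)\to0$ if $|\bar v|/r\le c\sqrt{2\log m}$ whp for some constant $c<1$.

### 4.2. Proof of Proposition 1

The first assertion follows from the symmetry of $Z$. Since $R\le1$, every noise vector in the two models has proxy $\Gamma$. Its covariance matrix is a positive multiple of $\Gamma$, whose largest eigenvalue is simple with eigenvector $u$. This proves the assertion on Model I.

In Model II, $\Sigma_1=\bar\rho\,\Gamma$ with $\bar\rho\in[\rho_1,\rho_1+2k/m]$, and $\Sigma_2=\rho_0\Gamma$. Since $K^2\bar\rho\ge1$, the matrix $K^2\Sigma_1$ is a proxy for $g^{(1)}$. The vector $g^{(-1)}$ is normal, so it has proxy $K^2\Sigma_2$. The eigenvalue conditions follow from $\rho_0\le\bar\rho$. ∎

### 4.3. Proof of Proposition 2

Write $g_i=R_i\Gamma^{1/2}Z_i$, relabel the individuals so that $R_1$ is largest, and put $J=\{2,\dots,m\}$. The following properties hold whp:

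* the proportions of types 0 and 1 are $1-p+o(1)$ and $p+o(1)$;
* the number of rare individuals lies in $[k/2,2k]$, and $R_1^2=1-o(1)$;
* $R_1^2-R_j^2\ge k^{-2}$ for all $j\in J$.

The last property holds because, among at most $2k$ uniform points, the top spacing is below $k^{-2}$ with probability $O(1/k)$. We condition on types and values $R_i$ with these properties.

Put
$$\Lambda=\tau n\operatorname{diag}(R_1^2-R_j^2)_{j\in J},\qquad w=s\Lambda^{-1}\mathbf 1,\qquad T=\mathbf 1^\top w,\qquad B=\Lambda-s\mathbf 1\mathbf 1^\top.$$
Since $\beta\ge1$, we have $s\le\tau n/m$ for large $m$, and so $w_j\le k^2/m$. The rare individuals contribute at most $2k^3/m=o(1)$ to $T$. Thus $T=\alpha\beta+o(1)$ stays away from 1, and $\|w\|^2\le k^2/m\to0$. The Cauchy–Schwarz inequality gives $B\succeq(1-T)\Lambda$, so $\|B^{-1}\|=O(k^2/n)$.

Both $\sqrt{mn}$ and $s\sqrt m$ are at most $nk^{-5}$, and $m\sqrt s+m\le2\sqrt{mn}$. By (4.4), the matrix $\tau nR_1^2I_m-G$ therefore differs from the block-diagonal matrix $0\oplus B$ by $O_P(nk^{-5})$ in norm. Weyl's inequality gives $\ell:=\lambda_1(G)=\tau nR_1^2+O_P(nk^{-5})$. Consequently, $\ell I-G_J$ is positive definite whp, and
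$$\|(\ell I-G_J)^{-1}\|=O_P(k^2/n),\qquad\|(\ell I-G_J)^{-1}-B^{-1}\|=O_P(1/(kn)). \tag{4.5}$$
In particular, $v_1\ne0$. Rescale $v$ so that $v_1=1$, which does not affect the assertions. Then
$$v_J=(\ell I-G_J)^{-1}h,\qquad h=(\langle Y_j,Y_1\rangle)_{j\in J}.$$
Since $\|h\|=O_P(nk^{-5})$, we get $\|v_J\|=O_P(k^{-3})$. This proves (i).

Given $Y_1$, we can write $h_j=s_1+\varsigma R_j\xi_j$ with iid standard normal $\xi_j$, where
$$s_1=\langle\mu,Y_1\rangle=s+o_P(\sqrt n),\qquad\varsigma^2=Y_1^\top\Gamma Y_1=(1+o_P(1))\tau^2n.$$
Thus $\|h\|=O_P(\sqrt m(s+\sqrt n))$. Also $s/k=o(\sqrt n)$. Indeed, $s\le n/m\le\sqrt n$ if $n\le m^2$, while otherwise $k=m^{1/10}$ and $s=O(\sqrt{n\log m})$. From (4.5) and $\|\Lambda\|\le n$, we obtain
$$\|\Lambda v_J-\Lambda B^{-1}h\|=o_P(\sqrt{mn}).$$
Since $\|w\|\to0$, we have $w^\top h=Ts_1+o_P(\sqrt n)$. The Sherman–Morrison formula now gives
$$\Lambda B^{-1}h=h+\frac{w^\top h}{1-T}\mathbf 1=\Big(\frac s{1-T}+o_P(\sqrt n)\Big)\mathbf 1+\varsigma(R_j\xi_j)_{j\in J}.$$

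On the individuals of type $l\in\{0,1\}$, the diagonal of $\Lambda$ is a positive constant. The empirical mean and standard deviation of $v$ on this set therefore satisfy
$$\frac{\bar v}r=(1+o_P(1))\frac\phi{\sqrt{\rho_l}}+o_P(1).$$
Lemma 7, applied to both types, proves (ii). Applied to type 1, it proves (iii). ∎

### 4.4. Proof of Theorem 3

We shall use the identities
$$\frac{\eta_1^2}{\eta_1+\tau^2n/m}=2\log m,\qquad\frac s{\eta_2}=\alpha+\omega,\quad\text{where }\alpha=\frac{ms}{\tau n},\ \ \omega=\frac s{\tau\sqrt{2n\log m}}. \tag{4.6}$$

**Lower bound.** We may assume that $\tau<1$. The case $\tau=1$ then follows by taking $\tau'$ close to 1, because $\mathcal P_{\tau'}(\eta)\subset\mathcal P_1(\eta)$ and the value of $\eta^*$ at $\tau'$ is at least $\tau'$ times its value at 1.

First suppose that $\eta^*=\eta_1$. Take $\mathcal N_n(0,\Gamma)$ noise and $s=(1-\varepsilon)\eta_1$. By (4.4), $\ell=\lambda_1(G)$ satisfies $\|\ell I-G\|\le(1+o_P(1))ms$. Let $\Pi=I_m-\mathbf 1\mathbf 1^\top/m$, let $\bar Y$ be the mean of the $Y_i$, and use Lemma 7 with $M=[m]$. The eigenvector equation gives
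$$\Pi(\ell I-G)\Pi v=\bar v\,\Pi G\mathbf 1=m\bar v\,\Pi Y\bar Y.$$
Since $\Pi Y$ and $\bar Y$ are independent, $\|\Pi Y\bar Y\|^2$ equals $\bar Y^\top\Gamma\bar Y$ times a $\chi^2_{m-1}$ variable. Also $\bar Y^\top\Gamma\bar Y=(1+o_P(1))(s+\tau^2n/m)$. Taking norms and using $\|\Pi v\|=r\sqrt m$, we find that $r>0$ whp and
$$\frac{|\bar v|}r\le\frac{(1+o_P(1))s}{\sqrt{s+\tau^2n/m}}\le(1+o_P(1))\sqrt{2(1-\varepsilon)\log m}.$$
Hence $P(\mathcal E)\to0$.

Next suppose that $\eta^*=\eta_2$. Then $n/m\ge\eta_2\ge2\log m$. Take Model I with $s=(1-\varepsilon)\eta_2$. Choose $\rho_1$ with $\rho_1^{-1/2}\le1+\varepsilon/4$, and then choose $p$ and $\rho_0$ so small that $\beta\le1+\varepsilon/4$. Since $\alpha+\omega=1-\varepsilon$, we have $1-\alpha\beta\ge\omega+3\varepsilon/4$. Therefore
$$\frac\phi{\sqrt{2\rho_1\log m}}=\frac\omega{\sqrt{\rho_1}(1-\alpha\beta)}\le\frac{1+\varepsilon/4}{1+3\varepsilon/4}<1.$$
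Propositions 1 and 2(iii) complete the lower bound.

**Upper bound.** We state three lemmas, which are proved in the following subsections. To cover diagonal deletion as well, consider
$$A=s\mathbf 1\mathbf 1^\top+\operatorname{diag}(e_j)+H,\qquad\ell=\lambda_1(A),$$
where each $e_j$ is a function of $g_j$. The choice $e_j=d_j$ gives $A=G$.

For $J\subset[m]$ and $t>\max_{j\in J}e_j$, put
$$w_j=w_j(t)=\frac s{t-e_j},\qquad W=\operatorname{diag}(w_j)_{j\in J}.$$
Given nonrandom $\delta,\Omega,Q>0$, consider the following conditions on $(J,t)$:
$$\|W^{1/2}H_JW^{1/2}\|\le\delta s,\qquad\sum_{j\in J}w_ja_j^2\le\delta^2s^2; \tag{4.7}$$
$$\sum_{j\in J}w_j\le1+\delta,\qquad\max_{j\in J}w_jd_j\le\Omega,\qquad\sum_{j\in J}w_j^2d_j\le Q. \tag{4.8}$$
Each inequality remains true when $J$ shrinks or $t$ increases.

**Lemma 8.** *Let $m\ge3$, and let $\delta$ be smaller than a suitable absolute constant.*

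(i) *If (4.7) holds at $([m],t_0)$ and $\sum_jw_j(t_0)>1+\delta$, then $\ell>t_0$ and $\sum_jw_j(\ell)\le1+\delta$.*

(ii) *Put $V^2=s+\tau Q+8\delta\Omega$. The probability that (4.7) and (4.8) hold at $([m],\ell)$, but some leading eigenvector of $A$ is not strictly of one sign, is at most*
$$C\delta^{-3/2}m\log m\,\exp\Big(-(1-C\delta)\frac{s^2}{2V^2}\Big). \tag{4.9}$$

The second lemma is deterministic. Its two bounds produce $\eta_1$ and $\eta_2$.

**Lemma 9.** *Let $s,\nu>0$, $d_1,\dots,d_m\in[0,\nu]$, $t>\max_jd_j$ and $w_j=s/(t-d_j)$. If $\sum_jw_j\le1$, then*
$$\sum_jw_j^2d_j\le\begin{cases}\nu/m&\text{if }ms\ge\nu,\\ \nu\{(1-ms/\nu)^2+4m^{-1/2}\}&\text{if }ms<\nu.\end{cases}$$

The third lemma verifies (4.7) when the weights may concentrate on a few individuals.

**Lemma 10.** *Let $e_j=d_j$, $n\ge m$ and $\liminf s^2/(n\log m)>0$, and fix $\delta>0$. Then whp there is $t_0>\max_jd_j$ such that $\sum_jw_j(t_0)\ge2$ and (4.7) holds at $([m],t_0)$.*

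When the weights are spread out, (4.3) and Lemma 6 suffice:
$$\text{if }\liminf s/\eta_1>0\text{ and }\max_jw_j(t_0)=O_P(1/m),\text{ then (4.7) holds whp at }([m],t_0). \tag{4.10}$$

Now let $s\ge(1+\varepsilon)\eta^*$ and $e_j=d_j$. Fix $\delta\le\varepsilon/20$, to be taken small in terms of $\varepsilon$ and $\tau$. Below, $C_1$ depends only on $\varepsilon$ and $\tau$. By Lemma 6, whp,
$$\max_jd_j\le\nu:=(1+\delta)\tau n+1+\frac{4\log m}{\delta\tau}. \tag{4.11}$$

*Case 1: $\alpha\ge1+\varepsilon/2$.* Since $s\ge2\log m$, we have $\nu\le(1-\varepsilon/4)ms$ for large $m$. At $t_0=(1-\varepsilon/8)ms$, the weights satisfy
$$\frac{1+\varepsilon/8}m\le w_j(t_0)\le\frac8{\varepsilon m}.$$
By (4.10) and Lemma 8(i), whp, $\ell>t_0$ and $\sum_jw_j(\ell)\le1+\delta$. Apply Lemma 9 with $s/(1+\delta)$ in place of $s$, noting that $ms/(1+\delta)\ge\nu$. It follows that (4.7) and (4.8) hold whp at $([m],\ell)$ with
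$$\Omega=\frac{8\nu}{\varepsilon m},\qquad Q=(1+\delta)^2\frac\nu m.$$
For large $m$, we then have $V^2\le(1+C_1\delta)(s+\tau^2n/m)$. By (4.6),
$$\frac{s^2}{2V^2}\ge\frac{1+\varepsilon}{1+C_1\delta}\log m.$$
Hence (4.9) tends to zero if $\delta$ is small enough.

*Case 2: $\alpha<1+\varepsilon/2$.* By (4.6), $\omega\ge(1-\alpha)_++\varepsilon/2$. In particular, $s^2/(n\log m)$ is bounded away from zero. Since $s\le2n/m$, so is $n/(m^2\log m)$. Thus $\tau n\le\nu\le(1+2\delta)\tau n$ for large $m$, and Lemma 10 applies.

By Lemma 8(i), whp, (4.7) holds at $([m],\ell)$ and $\sum_jw_j(\ell)\le1+\delta$. Lemma 9, again with $s/(1+\delta)$, gives (4.8) with
$$\Omega=2\nu,\qquad Q=(1+\delta)^2\nu\Big\{\Big(1-\frac{ms}{(1+\delta)\nu}\Big)_+^2+\frac4{\sqrt m}\Big\}.$$
Since $s=o(n)$, we get $V^2\le\tau^2n\{(1-\alpha)_+^2+C_1\delta\}$ for large $m$. If $C_1\delta\le\varepsilon^2/4$, then
$$\frac{s^2}{2V^2}\ge\frac{(1-\alpha)_+^2+\varepsilon^2/4}{(1-\alpha)_+^2+C_1\delta}\log m\ge\frac{1+\varepsilon^2/4}{1+C_1\delta}\log m.$$
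Again (4.9) tends to zero for small $\delta$. ∎

### 4.5. Proof of Lemma 8

Put $N=s^{-1}W^{1/2}H_JW^{1/2}$ and $y_0=W^{1/2}\mathbf 1$. For $J=[m]$,
$$W^{1/2}(A-tI)W^{1/2}=s(y_0y_0^\top+N-I).$$
The largest eigenvalue of this matrix has the sign of $\ell-t$. Under (4.7), it is within $\delta s$ of $s(\sum_jw_j-1)$. Applying this at $t_0$ and then at $\ell$ proves (i).

For (ii), we leave one observation out, as Abbe et al. (2022) and Zhang and Zhou (2024) do. Here, removing one observation may change the eigenvector completely. We therefore use an exact formula for the sign and control it uniformly in $t$.

*Step 1: a formula for the sign.* Put $F=\operatorname{diag}(e_j)+H$. Under (4.7),
$$tI-F_J=sW^{-1/2}(I-N)W^{-1/2}\succ0.$$
Suppose that (4.7) and (4.8) hold at $([m],\ell)$. The eigenvector equation $(\ell I-F)x=s(\mathbf 1^\top x)\mathbf 1$ shows that the leading eigenspace is spanned by $x=(\ell I-F)^{-1}\mathbf 1$.

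Fix $i$ and let $J=[m]\setminus\{i\}$. Block elimination gives
$$\{\ell-F_{ii}-H_{iJ}(\ell I-F_J)^{-1}H_{Ji}\}\,x_i=1+H_{iJ}(\ell I-F_J)^{-1}\mathbf 1.$$
The factor in braces is a Schur complement of a positive definite matrix, so it is positive. Define
$$z(t)=s(tI-F_J)^{-1}\mathbf 1,\qquad b(t)=\sum_{j\in J}z_j(t)Y_j.$$
Since $H_{ij}=\langle g_i,Y_j\rangle+a_j$ for $j\ne i$, the sign of $x_i$ is that of
$$s+a_J^\top z(\ell)+\langle g_i,b(\ell)\rangle. \tag{4.12}$$

The values of $t$ for which (4.7) and (4.8) hold at $(J,t)$ form a closed half-line $\mathcal T$, and $\ell\in\mathcal T$ on the event under consideration. Both $\mathcal T$ and the curve $b(\cdot)$ depend only on $(g_j)_{j\in J}$. We condition on these vectors.

*Step 2: the size of $b(t)$.* Let $t\in\mathcal T$, and write $z=W^{1/2}y$ with $y=(I-N)^{-1}y_0$. Then $\|y_0\|^2\le1+\delta$ and $\|y-y_0\|\le2\delta$. It follows that
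$$|a_J^\top z|\le2\delta s,\qquad|\mathbf 1^\top z|\le1+C\delta,\qquad|z^\top H_Jz|\le C\delta s,$$
$$\sum_{j\in J}z_j^2d_j\le(\sqrt Q+2\delta\sqrt\Omega)^2\le(1+\delta)Q+8\delta\Omega.$$
We have $\langle b,u\rangle=\sqrt s\,\mathbf 1^\top z+a_J^\top z/\sqrt s$ and $\|b\|^2=z^\top G_Jz$. By (4.1),
$$b^\top\Gamma b=(1-\tau)\langle b,u\rangle^2+\tau\|b\|^2\le(1+C\delta)V^2. \tag{4.13}$$

*Step 3: the length of the curve.* On $\mathcal T$,
$$z'(t)=-s^{-1}W^{1/2}(I-N)^{-1}Wy,\qquad\|W^{1/2}G_JW^{1/2}\|\le2s+\Omega\le2V^2/\delta.$$
Let $w_*=\max_{j\in J}w_j\le2$. Since $\|y\|^2\le4\min\{2,mw_*\}$,
$$\|b'(t)\|\le C\delta^{-1/2}Vs^{-1}w_*\sqrt{\min\{2,mw_*\}}.$$
The substitution $w_*=s/(t-\max_{j\in J}e_j)$ yields
$$\int_{\mathcal T}\|b'(t)\|\,dt\le C\delta^{-1/2}V\int_0^2\sqrt{\min\{2,mw\}}\,\frac{dw}w\le C\delta^{-1/2}V\log m.$$
We can thus divide $\mathcal T$ into at most $C\delta^{-3/2}\log m$ intervals, on each of which the curve has length at most $\delta V$.

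*Step 4: a uniform tail bound.* Consider one such interval $\mathcal I$, with left endpoint $t_1$ and curve length $l>0$. Let $\pi(dt)=l^{-1}\|b'(t)\|dt$, a probability measure on $\mathcal I$. Then
$$\sup_{t\in\mathcal I}\langle-g_i,b(t)\rangle\le\langle-g_i,b(t_1)\rangle+\int_{\mathcal I}|\langle g_i,b'(t)\rangle|\,dt=\int_{\mathcal I}\max_\pm\Big\langle-g_i,\ b(t_1)\pm\frac{l\,b'(t)}{\|b'(t)\|}\Big\rangle\pi(dt).$$
By Jensen's inequality, (4.13) and $l\le\delta V$, for every $\lambda>0$,
$$E\exp\Big(\lambda\sup_{t\in\mathcal I}\langle-g_i,b(t)\rangle\Big)\le2\exp\{(1+C\delta)\lambda^2V^2/2\}.$$
The same bound is immediate if $l=0$.

By (4.12) and Step 2, $x_i\le0$ requires $\sup_{t\in\mathcal T}\langle-g_i,b(t)\rangle\ge(1-2\delta)s$. Chernoff's bound and a union bound over the intervals and over $i$ give (4.9). ∎

### 4.6. Proof of Lemma 9

Put $x_j=w_j-s/t\ge0$ and $q=1-ms/t$. Then $\sum_jx_j\le q$, so $t\ge ms$. Moreover,
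$$w_j^2d_j=tw_jx_j=tx_j^2+sx_j. \tag{4.14}$$

Suppose that $ms\ge\nu$. If $t\ge ms+\nu$, then $w_j\le1/m$ and the bound follows. If $t=ms$, then every $x_j$ is zero. In the remaining case, $ms<t<ms+\nu$, and (4.14) gives
$$\sum_jw_j^2d_j\le tq\max_jw_j\le\frac{s(t-ms)}{t-\nu}\le\frac\nu m.$$
The last inequality is equivalent to $(ms-\nu)(ms+\nu-t)\ge0$.

Suppose that $ms<\nu$. If $t\ge\nu(1+m^{-1/2})$, then $w_j\le m^{-1/2}$, and the sum is at most $\nu m^{-1/2}$. Otherwise, (4.14) bounds the sum by $(t-ms)^2/t+s$. This expression increases in $t\ge ms$, so it is at most
$$\nu(1-ms/\nu+m^{-1/2})^2+\nu/m\le\nu\{(1-ms/\nu)^2+4m^{-1/2}\}.\qquad∎$$

### 4.7. Proof of Lemma 10

The weights and $H^\circ$ are dependent. We handle this by conditioning on the rounded squared norms $\bar d_j=\lceil d_j\rceil$.

Let $D$ be an event of positive probability determined by $g_1$, and put $M=E[g_1g_1^\top\mid D]$. For an orthogonal projection $\Pi$, Jensen's inequality and (4.2) with $B=\Pi/2$ give
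$$\operatorname{tr}\Pi M\le2\operatorname{tr}\Pi+4\log(1/P(D)).$$
Choose $\Pi$ to project onto the eigenspaces of $M$ with eigenvalues larger than 4. Then $2\operatorname{tr}\Pi\le(\operatorname{tr}\Pi M)/2$, so these eigenvalues sum to at most $8\log(1/P(D))$. Hence
$$\operatorname{tr}M^2\le16n+64\log^2(1/P(D)). \tag{4.15}$$

By Lemma 6, whp all $\bar d_j$ lie in $\{0,\dots,2n\}$. The chance that some $\bar d_j$ takes a value in this set having probability less than $(mn)^{-2}$ is at most $m(2n+1)(mn)^{-2}\to0$. Condition on $\bar d=(\bar d_j)_j$ outside these exceptional events. The $g_j$ remain independent. By (4.15) and $n\ge m$, their conditional second moment matrices $M_j$ satisfy $\operatorname{tr}M_j^2\le Cn$. Therefore
$$E[\langle g_i,g_j\rangle^2\mid\bar d]=\operatorname{tr}M_iM_j\le Cn\qquad(i\ne j).$$

Define $t_0>\max_j\bar d_j$ by $\sum_j\bar w_j=3$, where $\bar w_j=s/(t_0-\bar d_j)$. These quantities depend only on $\bar d$. For large $m$, we have $t_0-\bar d_j\ge s/3\ge2$. Thus $2\bar w_j/3\le w_j(t_0)\le\bar w_j$, and $2\le\sum_jw_j(t_0)\le3$. Bounding the operator norm by the Frobenius norm, we obtain
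$$E[\|W^{1/2}H^\circ W^{1/2}\|^2\mid\bar d]\le Cn\sum_{i,j}\bar w_i\bar w_j=9Cn=o(s^2).$$
Finally, $\sum_jw_ja_j^2\le12s\log m=o(s^2)$ whp, and
$$\|W^{1/2}(\mathbf 1a^\top+a\mathbf 1^\top)W^{1/2}\|\le2\Big(3\sum_jw_ja_j^2\Big)^{1/2}.$$
Markov's inequality now proves (4.7). ∎

### 4.8. Proof of Theorem 4

Put $\kappa=2K^2(K^2-1)/(2K^2-1)$, so that
$$\frac\kappa2\Big(\frac1{K^2-1}+\frac1{K^2}\Big)=1. \tag{4.16}$$

**Lower bound.** As in Section 4.4, we may assume that $\tau<1$. Take Model II with $\rho_1=K^{-2}$ and $s=(1-\varepsilon)\eta_K^*\bar\rho$. By Proposition 1, it belongs to the required class. Here
$$\alpha\to\frac{(1-\varepsilon)\kappa}{K^2},\qquad\beta=\frac12\Big(\frac1{1-\rho_0}+\frac{K^2}{K^2-1}\Big).$$
By (4.16), $\lim\alpha\beta<1$ if $\rho_0$ is small enough. Since $s=O(n/m)=o(\sqrt n)$, we have $\phi\to0$. Proposition 2(ii) gives $L\to1/2$ in probability.

**Upper bound.** Normalize so that $K^2\max_j\lambda_1(\Sigma_j)=1$. By (2.1), the setting of Section 4.1 applies, with $ms\ge(1+\varepsilon)\kappa\tau n/K^2$. In particular, $n=O(ms)$, $s/\log m\to\infty$ and $s/\eta_1\to\infty$. Put $\nu_0=\max_j\operatorname{tr}\Sigma_j$. Then
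$$\nu_0\le\frac{\tau n+1}{K^2}\le\frac{(1+o(1))ms}{(1+\varepsilon)\kappa}.$$

Lemma 6, applied conditionally on the labels, gives $\max_jd_j\le K^2\nu_0+o_P(n)$. Each group has size $(1+o_P(1))m/2$. By (4.2) with $B=I_n/n$, we have $E[d_j^2\mid\theta_j]\le Cn^2$. The average of $d_j$ over a group with trace $\nu_0$ is therefore $\nu_0+o_P(n)$.

Take $e_j=d_j$ and $t_0=K^2\nu_0+2\delta ms$. Whp, $0<w_j(t_0)\le1/(\delta m)$ for all $j$. Use the convexity of $d\mapsto1/(t_0-d)$ in the group just considered, and use $d_j\ge0$ in the other group. This gives
$$\sum_jw_j(t_0)\ge\frac12\left\{\Big(\frac{K^2-1}{(1+\varepsilon)\kappa}+2\delta\Big)^{-1}+\Big(\frac{K^2}{(1+\varepsilon)\kappa}+2\delta\Big)^{-1}\right\}-o_P(1).$$
By (4.16), the nonrandom term tends to $1+\varepsilon$ as $\delta\to0$. Fix $\delta$ so small that this term exceeds $1+2\delta$ and the factor $1-C\delta$ in (4.9) is positive.

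By (4.10) and Lemma 8(i), conditions (4.7) and (4.8) hold whp at $([m],\ell)$ with $\Omega=2n/(\delta m)$ and $Q=2\Omega$. Then $V^2=O(s)$. Since $s/\log m\to\infty$, the bound (4.9) tends to zero. ∎

### 4.9. Proof of Proposition 5

Conjugate the diagonal-deleted Gram matrix by $\operatorname{diag}(\theta_i)$ and add $sI_m$. The result is the matrix $A$ with $e_j=-2a_j$. By Lemma 6, $\max_j|e_j|=o_P(ms)$. At $t_0=ms/(1+2\delta)$, we therefore have $w_j(t_0)=(1+2\delta+o_P(1))/m$ uniformly in $j$.

By (4.10) and Lemma 8(i), conditions (4.7) and (4.8) hold whp at $([m],\ell)$ with $\Omega=Q=(1+3\delta)^2\nu/m$, where $\nu$ is given by (4.11). Hence $V^2\le(1+C_1\delta)(s+\tau^2n/m)$ for large $m$. As in Case 1 of Section 4.4, (4.9) tends to zero for small $\delta$. ∎

## 5. Concluding remarks

We determined the worst-case threshold for exact clustering by the spectral clustering algorithm in the balanced sub-gaussian allometric extension model. With the signal measured against the variance proxy, the normal model is least favorable up to $n\sim b_\tau m\log m$. Beyond that dimension, a few individuals with larger noise determine the threshold.

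For a fixed ratio $K^2$ between proxy and covariance, Theorem 4 gives the sharp constant only when $m\log m\ll n\ll m^2$. We have not determined it when $n\asymp m\log m$ or $n\gtrsim m^2$. We have also not treated proxies with an arbitrary prescribed spectrum, or unequal mixing weights, for which the data must be centered and the cut point estimated.
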